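# The Minimax Revenue Cost of Inference at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who does not know demand wants confidence intervals for revenue differences between assortments and can afford only a limited regret. We determine the shortest attainable worst-case interval length for every convex class of choice laws, including all populations with an unknown mix of customer types. Once the budget exceeds the minimax regret by any fixed factor, the seller matches, up to a constant, the worst-case precision of an oracle that designs the experiment knowing demand. The result holds at every horizon. Its constants do not depend on the number of products, assortments, or parameters, and the number of comparisons enters only through a Bonferroni correction. The attaining policy overlays a black-box regret minimizer and needs no pilot. For unbiased estimation of one comparison, we obtain the exact leading constant with an explicit finite-horizon remainder. Two further theorems cover arbitrary choice models under drifting and stationary demand. As an application, we derive the frontier for delisting experiments under general random utility demand.

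## 1. Introduction

### 1.1 Overview of the problem

A retailer that tests changes to its display loses revenue whenever it shows a customer an inferior assortment. The cheapest informative test depends on demand, which is what the retailer is trying to learn.

Zuo and Qin (2025) solve the design problem for an oracle that knows the parameter of a regular choice model. They minimize the first-order variance of prespecified revenue contrasts under an opportunity-cost budget. With unknown demand, they approach a stabilized oracle design asymptotically, using a pilot whose cost lies outside the budget. In their main joint experiment, this pilot accounts for more than 93% of total opportunity cost. Their simulations also show that strong customer heterogeneity can reduce the coverage of nominal 95% intervals to below 50%.

We ask how precise a seller can be when every lost sale counts against the budget, the horizon is finite, and the customer population is unknown. Such a population can have exponentially many parameters, so it may be impossible to estimate before choosing a design. We show that this estimation step is unnecessary. In the worst case and up to constants, the only price of not knowing demand is the regret needed to learn a profitable assortment.

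### 1.2 Related Literature

Simchi-Levi and Wang (2025) establish the inverse-square-root tradeoff between regret and estimation error in multi-armed bandits. Zuo and Qin (2025) prove matching exponents on a two-product multinomial logit (MNL) benchmark. Their oracle frontier and black-box overlay are our starting points. The closest general result is due to Ma, Cai, and Wei (2026), who give a geometric lower bound on regret and expected interval length in Gaussian bandits. They attain it separately in several models and note that the bound does not imply attainability for every class. We prove matching bounds for all convex classes with finite action and outcome sets. Our criterion takes worst cases of regret and length separately, whereas theirs evaluates a product at a common instance. Sahu and Wells (2026) study current effects under smooth drift. Our drift result concerns average effects under unrestricted drift.

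For a fixed sampling design, a modulus of continuity governs inference on linear functionals over convex classes (Donoho and Liu 1991, Cai and Low 2004). Our scores come from the duality argument of Juditsky and Nemirovski (2009). In our problem the design must also be chosen, under a cost constraint that depends on the unknown law.

Decision-estimation coefficients characterize regret, and separately final accuracy, up to a measure of model complexity (Foster, Golowich, and Han 2023, Chen et al. 2024, Chen and Rakhlin 2025). Our oracle width is a cost-constrained coefficient of this kind, and Theorem 4 adapts the techniques of that literature. Theorem 1 treats the two objectives jointly and has no model-complexity factor. Foster et al. (2022) identify the role of convex hulls in adversarial decision making.

Our algorithm borrows three further ideas. Joint optimization of an allocation and an estimator comes from Lattimore and Szepesvári (2020). Okoroafor et al. (2023) place exponential weights on observable interval widths to estimate a distribution function. The variable price in Theorems 2 and 3 is a virtual queue (Neely 2010).

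### 1.3 Contributions

First, we characterize *the minimax frontier for every convex demand class*. Theorem 1 expresses it through two quantities that can be studied separately: the minimax regret and an oracle design value. A single pilot-free algorithm attains it.

Second, we show that *the first-order oracle frontier is accurate at finite horizons in any dimension*. For one contrast over a convex class, Theorem 2 identifies the minimax variance of unbiased estimation with the worst-case value of Zuo and Qin's program, up to an explicit factor that tends to one.

Third, we treat *classes that are not convex*. Under drift, Theorem 3 reduces any class to its convex hull. Under stationarity, Theorem 4 characterizes the frontier of any class up to a metric-entropy factor in the sample size. An example shows that without convexity the oracle at the true law can be unattainable.

## 2. Assortment Experiments over a Demand Class

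### 2.1 Choice Environment

There are $N$ products and a finite family $\mathcal S$ of assortments. Product $i$ earns $r_i\in[0,1]$, and the outside option earns $r_0=0$. A *choice law* $P$ specifies a distribution $P(\cdot\mid S)$ on $S\cup\{0\}$ for each $S\in\mathcal S$. In round $t=1,\dots,T$, a possibly randomized policy selects $S_t$ from the history and observes $Y_t\sim P(\cdot\mid S_t)$.

The seller knows only that $P$ belongs to a nonempty compact class $\mathcal P$, whose convex hull we denote by $\operatorname{co}\mathcal P$. The class is convex whenever customers are drawn from an unknown distribution over a given set of types. Examples include all random utility models, rank-based models with restricted rankings, and mixed logit with an unknown mixing distribution on a compact set. Convex side information, such as bounds on market shares, preserves convexity. The MNL class itself is generally not convex and is covered in Section 5.

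### 2.2 Revenue, Regret, and Interval Length

For an allocation $q$, meaning a distribution on $\mathcal S$, write
$$R_P(S)=\sum_y r_yP(y\mid S),\qquad d_S(P)=\max_{S'}R_P(S')-R_P(S),$$
$$R_P(q)=\sum_Sq_SR_P(S),\qquad C_P(q)=\sum_Sq_Sd_S(P).$$
The regret of a policy at $P$ is $\mathbb E_P\sum_td_{S_t}(P)$. Let $\rho_T$ be the minimax regret over $\mathcal P$. It is attained because every policy is a mixture of finitely many deterministic ones.

The targets are $m$ contrasts $\Delta_k(P)=R_P(S_k)-R_P(S_k')$. A *design* consists of a policy and reported intervals $I_1,\dots,I_m$. An empty interval has length zero. A design is *$(B,\delta)$-admissible* if, at every $P\in\mathcal P$, its regret is at most $B$ and its intervals cover all targets simultaneously with probability at least $1-\delta$. The minimax frontier is
$$\mathcal L_T(B,\delta)=\inf_{\text{admissible designs}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\max_k|I_k|.$$
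No design is admissible when $B<\rho_T$.

## 3. The Oracle Width and the Minimax Frontier

### 3.1 Oracle Precision at Finite Resolution

Define the squared Hellinger distances
$$H_S(P,Q)=1-\sum_y\sqrt{P(y\mid S)Q(y\mid S)},\qquad H_q=\sum_Sq_SH_S.$$
The function $H_q$ is convex in $Q$, and $\sqrt{H_q}$ satisfies the triangle inequality. The total variation distance $\mathrm{TV}_S$ between the two choice distributions satisfies
$$H_S\le \mathrm{TV}_S,\qquad |R_P(S)-R_Q(S)|\le\mathrm{TV}_S\le\sqrt{2H_S}.\tag{1}$$

Let $\mathcal N(P,q,\alpha)=\{Q\in\mathcal P:H_q(P,Q)\le\alpha\}$ be the laws that $q$ does not separate from $P$ at resolution $\alpha$.

**Definition 1 (Oracle width).** For a per-offer budget $\eta$, set
$$W_P(\eta,\alpha)=\inf_{q:\,C_P(q)\le\eta}\ \max_k\ \sup_{Q,Q'\in\mathcal N(P,q,\alpha)}\{\Delta_k(Q)-\Delta_k(Q')\},$$
with an empty supremum equal to zero. Let $W(\eta,\alpha)=\sup_{P\in\operatorname{co}\mathcal P}W_P(\eta,\alpha)$.

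This is a static design problem in which the allocation is chosen *after* $P$ is revealed. In a regular parametric model, replacing $H_q$ by its quadratic approximation and linearizing the contrasts gives $\sqrt{32\alpha F_\theta(\eta)}$, where $F_\theta$ is Zuo and Qin's oracle frontier.

**Lemma 1 (Scaling).** *Let $c\ge1$. Every class satisfies $W(\eta/c,\alpha/c)\le W(\eta,\alpha)$. A convex class also satisfies $W(\eta,c\alpha)\le cW(\eta,\alpha)$.*

*Proof.* Give weight $1/c$ to $q$ and the remainder to an optimal assortment for $P$. This divides the cost by $c$ and leaves a distance of at least $H_q/c$. For the second claim, the map $Q\mapsto P+(Q-P)/c$ sends $\mathcal N(P,q,c\alpha)$ into $\mathcal N(P,q,\alpha)$ and divides contrast differences by $c$. ∎

### 3.2 The Frontier for Convex Classes

**Theorem 1 (Minimax frontier).** *Let $\mathcal P$ be convex. For every $T\ge1$, $\delta\in(0,1/16]$, and $B>\rho_T$,*
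$$\frac1{68}\,W\!\left(\frac BT,\frac{\log(1/\delta)}T\right)\le\mathcal L_T(B,\delta)\le\frac{25}{1-\rho_T/B}\,W\!\left(\frac BT,\frac{\log(2m/\delta)}T\right).$$
*The lower bound holds for every $B$ and requires only marginal coverage of each target.*

*Proof.* See Appendix A for the lower bound and Section 4.3 for the upper bound. ∎

By Lemma 1, the two widths differ by at most the factor $\log(2m/\delta)/\log(1/\delta)$. This factor is at most $9/4$ when $\delta\le\min\{1/16,1/m\}$, which gives the following consequence.

**Corollary 1 (Universal constants).** *In Theorem 1, suppose also that $\delta\le1/m$ and $B\ge2\rho_T$. With $W=W(B/T,\log(1/\delta)/T)$,*
$$W/68\le\mathcal L_T(B,\delta)\le113\,W.$$

The minimax regret determines which budgets are feasible, and the oracle width determines the precision they buy. The result needs no identifiability, unique optimum, minimum revenue gap, or lower bound on choice probabilities. Its proof uses only finite actions and outcomes, with rewards and targets affine in the law. It therefore also applies to finite-armed Bernoulli bandits with any compact convex set of mean vectors.

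## 4. Attaining the Frontier without a Pilot

We would like to exchange the order of $P$ and $q$ in Definition 1. Two maxima prevent a direct minimax argument: the best revenue inside $C_P(q)$, and the maximum over targets.

We remove the first by measuring cost against the offer proposed by a base policy. That cost is affine in $P$, and the discrepancy is controlled by the base policy's regret. We remove the second by weighting targets according to their current interval lengths, which are observable.

### 4.1 Overlay Architecture

Fix a planned-traffic share $\xi\in(0,1)$. In round $t$, the base policy has a proposal $a_t\in\mathcal S$. The seller chooses an allocation $q_t$ and draws an independent $\chi_t\sim\mathrm{Bernoulli}(\xi)$.

- If $\chi_t=0$, the seller offers $a_t$. The base policy sees the outcome and makes its next proposal.
- If $\chi_t=1$, the seller draws an offer from $q_t$. The base policy and its proposal are unchanged.

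The observation is $X_t=(\chi_t,S_t,Y_t)$. For a fixed proposal $a$, let $\mathbb E_{P,q}$ denote expectation over one such round. Define the revenue shortfall $s_P(a,q)=R_P(a)-R_P(q)$, so that
$$-d_a(P)\le s_P(a,q)\le C_P(q).$$
Write $s_t=s_P(a_t,q_t)$. With a minimax base policy,
$$\text{regret}=D_0+\xi\,\mathbb E\sum_ts_t,\qquad D_0:=\mathbb E\sum_td_{a_t}(P)\le\frac{\rho_T}{1-\xi}.\tag{2}$$
Indeed, $(1-\xi)D_0=\mathbb E\sum_t(1-\chi_t)d_{a_t}(P)$. Conditional on the coins, the last sum is the base policy's loss in an uninterrupted run of at most $T$ rounds.

### 4.2 The One-Round Design Program

Let $\mathcal P$ be convex. Set $\kappa=\log(2m/\delta)$ and $\alpha=\kappa/T$. Choose $\omega>W(\eta,\alpha)$, and put $\beta=2\xi\alpha/\omega$ and $\gamma=3\xi\alpha$.

The program takes a proposal $a$, a probability vector $(w_0,\dots,w_m)$, and a price $\lambda\ge0$. It seeks an allocation $q$ and real-valued scores $\phi_k^+(X),\phi_k^-(X)$. With $\psi_k=(\phi_k^++\phi_k^-)/2$ and $\psi_0=0$, it requires that, **for every** $P\in\mathcal P$,
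$$\mathbb E_{P,q}\,e^{-\phi_k^\pm}\le e^{\mp\beta\Delta_k(P)},\qquad k=1,\dots,m,\tag{3}$$
$$e^{-\gamma}\sum_{k=0}^mw_k\,\mathbb E_{P,q}\,e^{\psi_k}+\lambda\{s_P(a,q)-\eta\}\le1.\tag{4}$$
Constraint (3) gives coverage. Constraint (4) balances interval length against revenue. Both are convex in the variables $q_S$, $q_S\phi_k^\pm(1,S,y)$, and $\phi_k^\pm(0,a,y)$.

**Proposition 1 (Feasibility under unknown demand).** *Program (3)–(4) is feasible for every $a$, $w$, and $\lambda\ge0$.*

*Proof.* See Appendix B. ∎

**Algorithm 1 (Pilot-free overlay).** Initialize $Z_{k,0}=0$ for $k=0,\dots,m$, and write $\Phi_t=\sum_{k=0}^me^{Z_{k,t}}$. In round $t$:

1. Set $w_k=e^{Z_{k,t-1}}/\Phi_{t-1}$ and choose a price $\lambda_t\ge0$ from the history.
2. Solve (3)–(4) at $(a_t,w,\lambda_t)$ to obtain $q_t$ and $\phi_{k,t}^\pm$.
3. Run the round and set $Z_{k,t}=Z_{k,t-1}+\psi_{k,t}(X_t)$.

After round $T$, report
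$$I_k=\left[-\frac{\kappa+\sum_t\phi_{k,t}^-(X_t)}{\beta T},\ \frac{\kappa+\sum_t\phi_{k,t}^+(X_t)}{\beta T}\right].$$

There are finitely many histories of proposals and observations, so no measurability or integrability issue arises.

### 4.3 End-to-End Guarantees

For later use, we allow a different law in each round.

**Proposition 2 (Coverage, length, and revenue).** *Let round $t$ have law $P_t$ in the convex class $\mathcal P$, fixed in advance, and put $s_t=s_{P_t}(a_t,q_t)$. With probability at least $1-\delta$, every $I_k$ contains $T^{-1}\sum_t\Delta_k(P_t)$. Moreover, $\log\Phi_n\ge0$ for all $n\le T$, and*
$$\max_k|I_k|\le\frac{\omega}{\xi\kappa}(\kappa+\log\Phi_T),\tag{5}$$
$$\mathbb E\log\Phi_n+\mathbb E\sum_{t\le n}\lambda_t(s_t-\eta)\le(1+3\xi)\kappa.\tag{6}$$

*Proof.* By (3), each variable $\exp\sum_t\{\pm\beta\Delta_k(P_t)-\phi_{k,t}^\pm(X_t)\}$ has expectation at most one. It exceeds $e^\kappa$ with probability at most $\delta/(2m)$, and a union bound gives coverage.

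Since $Z_{0,n}=0$, we have $\log\Phi_n\ge\max\{0,Z_{k,n}\}$. The identity $|I_k|=2(\kappa+Z_{k,T})_+/(\beta T)$ gives (5).

Finally, $\Phi_t/\Phi_{t-1}=\sum_kw_ke^{\psi_{k,t}(X_t)}$. The inequality $\log x\le\gamma+xe^{-\gamma}-1$ and (4) bound the conditional mean of $\log(\Phi_t/\Phi_{t-1})$ by $\gamma-\lambda_t(s_t-\eta)$. Sum over rounds and use $\log\Phi_0=\log(m+1)\le\kappa$ and $T\gamma=3\xi\kappa$. ∎

*Proof of the upper bound in Theorem 1.* Use a minimax base policy and
$$\eta=B/T,\qquad\xi=(1-\rho_T/B)/5,\qquad\lambda_t=\kappa/B.$$
Put $G=\mathbb E\sum_ts_t$. Since $\xi\le1/5$, inequality (6) gives
$$\mathbb E\log\Phi_T+\kappa G/B\le2.6\,\kappa.$$
The first term is nonnegative, so $G\le2.6B$. By (2), regret is at most
$$\rho_T+1.25\,\xi B+2.6\,\xi B\le\rho_T+5\xi B=B.$$
Also $G\ge-D_0\ge-1.25B$, so $\mathbb E\log\Phi_T\le4\kappa$. By (5), the expected maximum length is at most $5\omega/\xi$. Let $\omega$ decrease to $W(\eta,\alpha)$. ∎

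### 4.4 The Exact Constant for Unbiased Estimation

Suppose $m=1$ and $\mathcal P$ is convex with more than one element. Parameterize it affinely as $\{P_\theta:\theta\in\Theta\}$, where $\Theta$ has nonempty interior. Let $g$ be the gradient of the contrast and $M(q,\theta)$ the Fisher information of one offer drawn from $q$. Zuo and Qin's frontier and its worst-case value are
$$F_\theta(\eta)=\min_{q:\,C_{P_\theta}(q)\le\eta}g^\top M(q,\theta)^\dagger g,\qquad\overline F(\eta)=\sup_{\theta\in\operatorname{int}\Theta}F_\theta(\eta).$$
The quadratic form is infinite when $g$ is outside the range of $M$. Let $\mathcal V_T(B)$ be the infimum of worst-case variance over policies with regret at most $B$ and estimators that are unbiased, both throughout $\mathcal P$.

**Theorem 2 (Finite-horizon first-order frontier).** *Suppose $0<B\le T$ and $\zeta:=\sqrt{(\rho_T+2\sqrt T)/B}\le1/2$. Then*
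$$\frac{\overline F(B/T)}T\le\mathcal V_T(B)\le\frac{1+2\zeta}{1-\zeta}\cdot\frac{\overline F(B/T)}T.$$

*Proof.* See Appendix C. ∎

The ratio of the bounds tends to one whenever $B/(\rho_T+\sqrt T)\to\infty$, however the class and its dimension vary with $T$.

## 5. General Demand Classes

### 5.1 Drifting Demand

Let $P_1,\dots,P_T\in\mathcal P$ be an arbitrary unknown sequence fixed in advance. The targets are the averages $T^{-1}\sum_t\Delta_k(P_t)$. Regret is measured against the best fixed assortment over each initial period:
$$\max_{n\le T}\max_S\ \mathbb E\sum_{t\le n}\{R_{P_t}(S)-R_{P_t}(S_t)\}.$$
Define $\rho_T^{\rm dr}$ and $\mathcal L_T^{\rm dr}$ by taking worst cases over sequences. Let $W^{\rm co}$ be the oracle width of the class $\operatorname{co}\mathcal P$.

**Theorem 3 (Frontier under drift).** *For any class $\mathcal P$, $\delta\le1/32$, and $4\rho_T^{\rm dr}+7\sqrt T\le B\le T$,*
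$$\frac1{68}W^{\rm co}\!\left(\frac BT,\frac{\log(1/(2\delta))}T\right)-\sqrt{\frac{8\log(2/\delta)}T}\le\mathcal L_T^{\rm dr}(B,\delta)\le8\,W^{\rm co}\!\left(\frac BT,\frac{\log(2m/\delta)}T\right).$$

*Proof.* See Appendix C. ∎

For example, MNL demand with arbitrarily changing attractions is governed by the oracle width of stationary mixed logit demand.

### 5.2 Stationary Demand

Let $J$ be the smallest size of a subset of $\mathcal P$ that approximates every member within total variation $\delta/(2T^2)$ on every assortment. Put $D=\log(2J/\delta)$. A Lipschitz model with $d$ bounded parameters, such as bounded MNL, has $D=O(d\log(T/\delta))$.

**Theorem 4 (Frontier of an arbitrary class).** *For any class $\mathcal P$, $\delta\le1/16$, and $B\ge4\rho_T+4\sqrt{DT}$,*
$$\frac12W\!\left(\frac BT,\frac{10^{-6}}T\right)\le\mathcal L_T(B,\delta)\le W\!\left(\frac BT,\frac{10D}T\right).$$

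*Proof.* See Appendix D. ∎

The convex hull in Definition 1 is essential here. Consider singleton offers of $n+1\ge3$ products, with $r_1=1$ and all other revenues $1/2$. Under $P^i$, $i\ge2$, customers always buy product $1$ or $i$ when offered and buy nothing else. The targets are $R(\{1\})-R(\{j\})$ for $j\ge2$, and $\rho_T=0$.

An oracle that knows $i$ gives share $2\eta$ to $\{i\}$. Hence $W_{P^i}(\eta,\alpha)=0$ whenever $\alpha<2\eta\le1$.

At the uniform mixture $\overline P$, a feasible allocation has $\sum_{j\ge2}q_{\{j\}}\le2\eta$. Two indices therefore have $q_{\{i\}}\le4\eta/n$, and hence $H_q(\overline P,P^i)\le6\eta/n$. Their targets differ by $1/2$. Theorem 4 gives $\mathcal L_T\ge1/4$ for all budgets in its range with $B\le10^{-7}n$. Without convexity, the oracle can thus have zero width at every member of the class while the seller's intervals have constant length.

## 6. Case Study: Delisting under Random Utility Demand

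A seller with $N\ge2$ unit-revenue products wants to know the sales lost by delisting each one. The feasible offers are the full catalog $[N]$ and the sets $[N]\setminus\{i\}$. The targets are $\Delta_i=R([N])-R([N]\setminus\{i\})$. Demand is an arbitrary distribution over rankings of the products and the outside option. The full catalog is always optimal, so $\rho_T=0$.

**Corollary 2 (Delisting frontier).** *Let $\delta\le\min\{1/16,1/N\}$, $\ell=\log(1/\delta)\le T$, and $0<B\le T$. Up to universal constants,*
$$\mathcal L_T(B,\delta)\asymp\min\left\{1,\ \sqrt{\frac\ell B}+\min\left\{\sqrt{\frac{N\ell}T},\ \Big(\frac\ell T\Big)^{1/3}\right\}\right\}.$$

*Proof.* See Appendix E. ∎

At this confidence level, the budget term does not depend on $N$. Catalog size affects only the traffic requirement, and that effect saturates. Suppose $N\ge T^{1/3}$, $\ell=O(\log T)$, and $B=T^r$ with $0<r\le1$. Then the error exponent is $\min\{r/2,1/3\}$, so spending more than $T^{2/3}$ does not improve it.

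It matters that offers are charged their actual cost. An overlay that charges one unit per planned round and uses only those rounds has $B$ observations. By the same formula, its exponent is at most $r/3$.

## 7. Conclusion

For convex demand classes, the minimax frontier separates into learning a profitable offer and solving a static oracle design problem. Algorithm 1 combines the two at a constant-factor loss without estimating demand.

The guarantees are worst-case over the chosen class and do not assert optimality at each individual law. The one-round program is convex, but we do not claim polynomial running time for implicitly described assortment families. For stationary nonconvex models, including MNL, our bounds retain the entropy factor in Theorem 4.

# Electronic Companion

## A. Lower Bound for Convex Classes

Fix a design with regret at most $B$ and marginal coverage at least $1-\delta$. Fix $P\in\mathcal P$, and let $q_S$ be the expected fraction of rounds offering $S$ under $P$. Then $C_P(q)\le B/T$. Put $\ell=\log(1/\delta)\ge4\log2$.

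For $Q\in\mathcal N(P,q,\ell/T)$, let $\widetilde Q=(1-x)P+xQ\in\mathcal P$ with $x=1/17$. Cauchy–Schwarz gives $(\sqrt P+\sqrt Q)^2\le\widetilde Q/\{x(1-x)\}$ at each outcome. Thus, on each assortment,
$$\mathrm{KL}(P\|\widetilde Q)\le x^2\sum_{y:\,\widetilde Q>0}\frac{(P-Q)^2}{\widetilde Q}\le\frac{2x}{1-x}H_S(P,Q)=\frac{H_S(P,Q)}8.$$
By the chain rule, the divergence between the trajectory laws is at most $\ell/8$.

The event $A=\{\Delta_k(\widetilde Q)\notin I_k\}$ has probability at most $\delta$ under $\widetilde Q$. Data processing gives $\mathbb P_P(A)\,\ell-\log2\le\ell/8$, so $\mathbb P_P(A)\le3/8$.

Apply this to any $Q,Q'\in\mathcal N(P,q,\ell/T)$. With $P$-probability at least $1/4$, the interval $I_k$ contains both $\Delta_k(\widetilde Q)$ and $\Delta_k(\widetilde Q')$. Therefore
$$\mathbb E_P|I_k|\ge\{\Delta_k(Q)-\Delta_k(Q')\}/68.$$
Maximizing over $k,Q,Q'$ gives $\mathbb E_P\max_k|I_k|\ge W_P(B/T,\ell/T)/68$. Take the supremum over $P$. ∎

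## B. Feasibility of the One-Round Program

We use the following case of Sion's (1958) theorem. Let $\mathcal X$ and $\mathcal Y$ be convex subsets of Euclidean spaces, with $\mathcal Y$ compact. If $f$ is continuous, convex in $x$, and concave in $y$, then $\inf_x\max_yf=\sup_y\inf_xf$.

**Lemma EC.1 (Selection and pooling).** *Let $\mathcal P$ be convex and fix a proposal $a$.*

*(i) Consider a family of continuous concave functions on $\mathcal P$. If at each $P$ some member is below $c$, then some finite convex combination is below $c$ everywhere.*

*(ii) Given allocations $q^i$, vector-valued functions $f^i(X)$, and probability weights $\mu_i$, put $q=\sum_i\mu_iq^i$. There is a function $f(X)$ such that, for every $P$ and every convex $\Lambda$,*
$$\mathbb E_{P,q}\Lambda(f)\le\sum_i\mu_i\,\mathbb E_{P,q^i}\Lambda(f^i),$$
*with equality for linear $\Lambda$.*

*Proof.* For (i), compactness gives finitely many members $\Gamma_i$ with $\max_P\min_i\Gamma_i(P)<c$. Apply Sion's theorem to $\sum_i\mu_i\Gamma_i(P)$.

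For (ii), set
$$f(0,a,y)=\sum_i\mu_if^i(0,a,y),\qquad f(1,S,y)=\sum_i\frac{\mu_iq_S^i}{q_S}f^i(1,S,y),$$
where the second value is arbitrary if $q_S=0$. Apply Jensen's inequality at each outcome. ∎

*Proof of Proposition 1.* We first construct scores for a known $P\in\mathcal P$. Choose $q$ with $C_P(q)\le\eta$ such that every contrast varies by at most $\omega$ on $\mathcal N(P,q,\alpha)$.

Take $Q\in\mathcal P$ and put $h=H_q(P,Q)$. By convexity, $\mathcal N(P,q,\alpha)$ contains both $P$ and $P+(Q-P)/\max\{1,h/\alpha\}$. Hence
$$\beta|\Delta_k(Q)-\Delta_k(P)|\le\beta\omega\max\{1,h/\alpha\}\le2\xi\alpha+2\xi h.\tag{EC.1}$$

Fix $k$ and a sign $\sigma$. Define
$$\Psi(\phi,Q)=\log\mathbb E_{P,q}e^\phi+\log\mathbb E_{Q,q}e^{-\phi}+\sigma\beta\{\Delta_k(Q)-\Delta_k(P)\}.$$
This function is continuous, convex in $\phi$, and concave in $Q$.

Let $u$ and $v$ be the probability mass functions of $X$ under $P$ and $Q$. Their affinity is
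$$\sum_x\sqrt{u(x)v(x)}=1-(1-\xi)H_a(P,Q)-\xi h\le e^{-\xi h}.$$
Take $\phi=\frac12\log\{(v+\varepsilon)/(u+\varepsilon)\}$. The two expectations in $\Psi$ are at most $\sum\sqrt{u(v+\varepsilon)}$ and $\sum\sqrt{v(u+\varepsilon)}$. Letting $\varepsilon\downarrow0$ and using (EC.1) gives $\inf_\phi\Psi(\phi,Q)\le2\xi\alpha$ for every $Q$.

Sion's theorem now gives $\phi_k^\sigma$ with $\max_Q\Psi(\phi_k^\sigma,Q)<3\xi\alpha=\gamma$. Adding a constant to the score leaves $\Psi$ unchanged, so we may normalize
$$\max_Q\{\log\mathbb E_{Q,q}e^{-\phi_k^\sigma}+\sigma\beta\Delta_k(Q)\}=0.$$
Then (3) holds throughout the class, and $\log\mathbb E_{P,q}e^{\phi_k^\sigma}<\gamma+\sigma\beta\Delta_k(P)$. Cauchy–Schwarz applied to the two signs gives $\mathbb E_{P,q}e^{\psi_k}<e^\gamma$. This also holds for $k=0$. Since $s_P(a,q)\le\eta$, the left side of (4) is below one at this $P$.

We now remove the knowledge of $P$. Each pair of allocation and scores just constructed satisfies (3) everywhere. For each pair, the left side of (4) is an affine function of the law. Lemma EC.1(i) gives a finite convex combination of these functions that is below one everywhere. Pool the corresponding pairs using Lemma EC.1(ii). The functions $e^{-\phi_k^\pm}$ and $e^{\psi_k}$ are convex in the score vector, and $s_P(a,q)$ is affine in $q$. The pooled pair therefore satisfies (3) and (4) for every law in $\mathcal P$. ∎

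## C. Variable Prices, Unbiased Estimation, and Drift

### C.1 A Revenue Queue

Assume $\eta\le1$. Define $U_0=0$ and
$$\widehat s_t=r_{Y_t}\left(\frac{1-\chi_t}{1-\xi}-\frac{\chi_t}\xi\right),\qquad U_t=(U_{t-1}+\widehat s_t-\eta)_+.$$
The conditional mean of $\widehat s_t$ is $s_t$. The conditional second moment of $\widehat s_t-\eta$ is at most $\nu:=1/\xi+1/(1-\xi)+4$. Squaring the recursion and summing gives the first inequality below. The bound $U_n\ge\sum_{t\le n}(\widehat s_t-\eta)$ gives the second:
$$\mathbb E\sum_{t\le n}U_{t-1}(s_t-\eta)\ge\tfrac12(\mathbb EU_n^2-\nu T),\qquad\mathbb E\sum_{t\le n}s_t\le T\eta+\sqrt{\mathbb EU_n^2}.\tag{EC.2}$$

### C.2 Proof of Theorem 2

An outcome with probability zero at an interior parameter has probability zero throughout the class, so we omit such outcomes.

*Lower bound.* At an interior $\theta$, the trajectory has Fisher information $TM(q,\theta)$, where $q$ is the expected allocation. The mean of an estimator is a polynomial in $\theta$. Differentiating the unbiasedness identity and applying Cauchy–Schwarz gives, for every $u$,
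$$(g^\top u)^2\le\operatorname{Var}_\theta(\widehat\Delta)\,T\,u^\top M(q,\theta)u.$$
Since $C_{P_\theta}(q)\le B/T$, the variance is at least $F_\theta(B/T)/T$.

*One-round construction.* Put $\eta=B/T$ and $\xi=1-\zeta$. We may assume that $\overline F(\eta)$ is finite. Fix $\omega>\overline F(\eta)$. We claim that for every $a$ and $\lambda\ge0$ there is a pair $(q,f)$ such that, for all $P\in\mathcal P$,
$$\mathbb E_{P,q}f=\Delta(P),\qquad\operatorname{Var}_{P,q}f+\lambda\{s_P(a,q)-\eta\}\le\omega/\xi.\tag{EC.3}$$

At an interior $\theta$, choose an oracle allocation $q$. Write $M=M(q,\theta)$ and $z=\nabla_\theta\log P_\theta(Y\mid S)$, and set
$$f=\Delta(P_\theta)+(\chi/\xi)\,g^\top M^\dagger z.$$
Because the model is affine, $P_{\theta'}=P_\theta\{1+z^\top(\theta'-\theta)\}$ exactly. Hence the mean of $f$ under any $\theta'$ is
$$\Delta(P_\theta)+g^\top M^\dagger M(\theta'-\theta)=\Delta(P_{\theta'}).$$
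Its variance at $\theta$ is $F_\theta(\eta)/\xi$.

For any unbiased pair, the left side of the inequality in (EC.3) equals
$$\mathbb E_{P,q}f^2-\Delta(P)^2+\lambda\{s_P(a,q)-\eta\}.$$
This is continuous and concave in $P$, and it is at least $-2\lambda$. Its infimum $\Gamma$ over unbiased pairs is concave and at most $\overline F(\eta)/\xi$ at interior laws. The same bound holds at a boundary law $P$: take an interior $P_0$ and let $x\downarrow0$ in
$$(1-x)\Gamma(P)+x\Gamma(P_0)\le\Gamma((1-x)P+xP_0).$$
Both parts of Lemma EC.1 now give (EC.3).

*Policy.* Run the overlay with a minimax base policy, solving (EC.3) at price $\lambda_t=\omega\zeta^2U_{t-1}/\xi$. Report the unbiased estimator $\widehat\Delta=T^{-1}\sum_tf_t(X_t)$. Here $\nu\le4/\zeta$. Summing (EC.3), using orthogonality of martingale differences, and applying (EC.2) gives
$$T^2\operatorname{Var}(\widehat\Delta)+\frac{\omega\zeta^2}{2\xi}\mathbb EU_T^2\le\frac{T\omega}\xi(1+2\zeta).$$
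This yields the variance bound as $\omega\downarrow\overline F(\eta)$. It also gives $\mathbb EU_T^2\le4T/\zeta^2$. By (2) and (EC.2), regret is at most
$$(1-\zeta)B+(\rho_T+2\sqrt T)/\zeta=B.\qquad∎$$

### C.3 Proof of Theorem 3

*Upper bound.* Run Algorithm 1 for the class $\operatorname{co}\mathcal P$ with
$$\xi=1/2,\qquad\eta=B/T,\qquad\lambda_t=\kappa U_{t-1}/(8T).$$
Use a base policy that is minimax under drift. Here $\nu=8$, so (6) and (EC.2) give
$$\mathbb E\log\Phi_n+\frac\kappa{16T}\mathbb EU_n^2\le3\kappa.$$
By (5), the expected maximum length is at most $8\omega$. Also $\mathbb EU_n^2\le48T$, so $\mathbb E\sum_{t\le n}s_t\le B+7\sqrt T$.

Conditional on the coins, the base policy faces a fixed subsequence of laws. The argument for (2) gives $\mathbb E\sum_{t\le n}\{R_{P_t}(S)-R_{P_t}(a_t)\}\le2\rho_T^{\rm dr}$ for all $S$ and $n$. Total regret is at most $2\rho_T^{\rm dr}+(B+7\sqrt T)/2\le B$. Proposition 2 gives coverage.

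*Lower bound.* Fix an admissible design and $P\in\operatorname{co}\mathcal P$. Draw $P_1,\dots,P_T$ independently from a distribution on $\mathcal P$ with mean $P$. The observations then follow the stationary law $P$. Averaging the regret bound against an optimal assortment for $P$ shows that stationary regret at $P$ is at most $B$.

By Hoeffding's inequality, each average target is within $x=\sqrt{2\log(2/\delta)/T}$ of $\Delta_k(P)$ with probability at least $1-\delta$. Enlarging each interval by $x$ on both sides thus gives marginal coverage $1-2\delta$ on $\operatorname{co}\mathcal P$. Apply Appendix A and subtract $2x$. ∎

## D. Stationary Classes without Convexity

### D.1 Upper Bound in Theorem 4

Put $\eta=B/T$ and $\alpha=10D/T$, and fix $\omega>W(\eta,\alpha)$. Run the overlay with $\xi=1/2$ and a minimax base policy.

Let $\widehat P_t\in\operatorname{co}\mathcal P$ be the average of the $J$ approximating laws, weighted by their likelihoods before round $t$. Use equal weights if all likelihoods vanish. Choose $q_t$ with $C_{\widehat P_t}(q_t)\le\eta$ such that every contrast varies by at most $\omega$ on $\mathcal N(\widehat P_t,q_t,\alpha)$. Let $c_{k,t}$ be the midpoint of the range of $\Delta_k$ on this set, or zero if the set is empty. Report the closed interval of length $\omega$ centered at a median of $c_{k,1},\dots,c_{k,T}$.

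Let $P'$ be the approximating law for the true $P$, and put
$$h_t=\tfrac12H_{a_t}(\widehat P_t,P')+\tfrac12H_{q_t}(\widehat P_t,P').$$
Under $P'$, the ratio $\{\widehat P_t(Y_t\mid S_t)/P'(Y_t\mid S_t)\}^{1/2}$ has conditional mean $1-h_t\le e^{-h_t}$. The product $\prod_t\widehat P_t(Y_t\mid S_t)$ telescopes to the average of the $J$ likelihoods, so the product of these ratios is at least $J^{-1/2}$. Thus $\mathbb E_{P'}e^{\sum_th_t}\le\sqrt J$, and
$$\mathbb E_{P'}\sum_th_t\le D/2,\qquad\mathbb P_{P'}\Big(\sum_th_t>D\Big)\le\delta/2.$$

The trajectory laws under $P$ and $P'$ differ by at most $\delta/(2T)$ in total variation. With $P$-probability at least $1-\delta$, the triangle inequality and (1) therefore give
$$\sum_tH_{q_t}(\widehat P_t,P)\le4D+\delta<5D.$$
On this event, $P\in\mathcal N(\widehat P_t,q_t,\alpha)$ in more than half of the rounds. Every median is then within $\omega/2$ of its target.

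Under $P'$, (1) gives $s_t\le\eta+2\sqrt{2h_t}$. By (2) and Cauchy–Schwarz, regret at $P'$ is at most $2\rho_T+B/2+\sqrt{DT}$. Replacing $P'$ by $P$ adds at most $\delta/2+\delta/T\le\sqrt{DT}$. Regret at $P$ is therefore at most $B$. ∎

### D.2 Lower Bound in Theorem 4

We need a version of Hellinger subadditivity, which we prove for completeness.

**Lemma EC.2.** *Let $q$ be a policy's expected allocation under $P$, and put $\varepsilon=TH_q(P,Q)$. Its trajectory laws under $P$ and $Q$ differ in total variation by at most $2\sqrt{2\varepsilon}+10\varepsilon$.*

*Proof.* Set $x_t=\{Q(Y_t\mid S_t)/P(Y_t\mid S_t)\}^{1/2}-1$. Under $P$, given the past and $S_t$, its mean is $-H_{S_t}$ and its second moment is at most $2H_{S_t}$. Hence $\mathbb E\sum x_t^2\le2\varepsilon$ and $\mathbb E|\sum x_t|\le\varepsilon+\sqrt{2\varepsilon}$.

The total variation distance is the $P$-expectation of the left side of
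$$\Big(1-\prod_t(1+x_t)^2\Big)_+\le2\Big|\sum_tx_t\Big|+4\sum_tx_t^2.$$
This inequality is immediate if some $x_t<-1/2$. Otherwise it follows from $1-z\le-\log z$ and $\log(1+x)\ge x-x^2$. Take expectations. ∎

Fix an admissible design with worst-case expected maximum length $L$. Fix $P\in\operatorname{co}\mathcal P$ with optimal assortment $S^\star$. The design need not respect its budget at $P$, so we modify it. Follow its policy until the next offer would raise the cumulative cost, evaluated at $P$, above $21B$. From then on, offer $S^\star$.

Let $\mathbb P'$ denote probabilities under the modified policy, and let $A$ be the event that no switch occurs. Let $q'$ be its expected allocation under $P$, and let $q$ mix $q'$ and $S^\star$ equally. Then $C_P(q)\le11B/T$.

Take $Q\in\mathcal N(P,q,10^{-4}/T)$. Since $TH_{q'}(P,Q)\le2\cdot10^{-4}$, Lemma EC.2 gives
$$\mathrm{TV}(\mathbb P'_P,\mathbb P'_Q)\le0.05.\tag{EC.4}$$
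Put $e_S=|R_P(S)-R_Q(S)|$ and $E=\{\sum_t(e_{S^\star}+e_{S_t})\le\sqrt T\}$. By (1), the sum has $\mathbb P'_P$-mean $2T\sum_Sq_Se_S\le0.03\sqrt T$. Hence $\mathbb P'_P(E^c)\le0.03$.

We have $d_S(Q)\ge d_S(P)-e_{S^\star}-e_S$. On $A^c\cap E$, the cost at $Q$ accumulated before the switch therefore exceeds $21B-1-\sqrt T\ge20B$. The two policies agree until the switch, so Markov's inequality gives $\mathbb P'_Q(A^c\cap E)\le0.05$. Together with (EC.4), this yields $\mathbb P'_P(A^c)\le0.13$.

Coverage at $Q$ and (EC.4) give $\mathbb P'_P(A,\ \Delta_k(Q)\notin I_k)\le0.1125$. For any two laws $Q,Q'$ in the neighborhood, the event that $A$ holds and $I_k$ contains both contrasts thus has $\mathbb P'_P$-probability at least $0.645$. Its probability under $Q$ is at least $0.595$. The policies agree on $A$, so $L\ge\{\Delta_k(Q)-\Delta_k(Q')\}/2$.

We conclude that $W(11B/T,10^{-4}/T)\le2L$. Lemma 1 with $c=100$, and monotonicity in the budget, give $W(B/T,10^{-6}/T)\le2L$. ∎

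## E. The Delisting Frontier

By Corollary 1, it suffices to show that, for $\eta,\alpha\in(0,1]$,
$$W(\eta,\alpha)\asymp\min\big\{1,\ \sqrt{\alpha/\eta}+\min\{\sqrt{N\alpha},\alpha^{1/3}\}\big\}.$$
The contrast $\Delta_i(P)$ is the probability that a customer ranks $i$ first and the outside option second. It is also the cost of offering $[N]\setminus\{i\}$, and it lies between zero and $p_i:=P(i\mid[N])$.

*Upper bound.* Put $n=\min\{N,\lceil\alpha^{-1/3}\rceil\}$ and $u=\min\{\eta,1/(2n)\}$. Give share $u$ to $[N]\setminus\{i\}$ for each of the $n$ products with largest $p_i$. Give the remainder to $[N]$. The cost is at most $u\sum_ip_i\le\eta$.

Let $Q\in\mathcal N(P,q,\alpha)$. For a selected product, (1) gives
$$|\Delta_i(Q)-\Delta_i(P)|\le2\sqrt\alpha+\sqrt{2\alpha/u}.$$
If product $i$ is not selected, then $n\ge\alpha^{-1/3}$ and $p_i\le1/n\le\sqrt{n\alpha}$. Since $H_{[N]}(P,Q)\le2\alpha$,
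$$0\le\Delta_i(Q)\le Q(i\mid[N])\le2p_i+8\alpha.$$
Thus $W\lesssim\sqrt{\alpha/\eta}+\sqrt{n\alpha}$. Finally, $W\le1$ and $\sqrt{n\alpha}\asymp\min\{\sqrt{N\alpha},\alpha^{1/3}\}$.

*Lower bound.* Fix $1\le j\le N-1$. Let one third of customers rank the outside option first, and one third rank product $N$ first. For each $i\le j$, give mass $1/(6j)$ to a ranking beginning $(i,0)$ and the same mass to a ranking beginning $(i,N)$.

Delisting any $i\le j$ costs $1/(6j)$. Every feasible allocation therefore gives one of these offers a share of at most $u=\min\{1/j,6\eta\}$. For that $i$, move mass $x\le1/(6j)$ from $(i,N)$ to $(i,0)$. This changes $\Delta_i$ by $x$ and affects only the offer $[N]\setminus\{i\}$. Both affected outcomes have probability at least $1/3$ under both laws, so $H_{[N]\setminus\{i\}}\le x^2$. Hence
$$W(\eta,\alpha)\ge\min\{1/(6j),\sqrt{\alpha/u}\}.$$
Taking $j=1$ gives $W\gtrsim\min\{1,\sqrt{\alpha/\eta}\}$. Taking $j=\min\{N-1,\lceil\alpha^{-1/3}\rceil\}$ gives $W\gtrsim\min\{\sqrt{N\alpha},\alpha^{1/3}\}$. ∎
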